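# Limits of Composing Barrier Certificates for Temporal Logic Verification of Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the sum-product bound of Jagtap, Soudjani, and Zamani can be improved by any rule with the same inputs: an automaton, a horizon $N$, and the constants of barrier certificates attached to state triplets. We characterize the best satisfaction probability that these inputs guarantee by a linear program of size exponential in $N$, and prove two lower bounds. First, it is PSPACE-complete to distinguish whether the best guarantee is $0$ or at least $1-\varepsilon$, for safe LTL over finite traces and unary $N$. For general safety automata and binary $N$, this is EXPTIME-complete. Second, for one fixed safe formula and supermartingale certificates, deciding whether the best guarantee is positive is EXPTIME-complete for unary $N$ and 2EXPTIME-complete for binary $N$. Every arithmetic expression for this guarantee has size exponential in $N$. For a fixed automaton, we also give an additive approximation scheme polynomial in $N$ and the inverse accuracy.

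## 1 Introduction

Barrier certificates bound reachability probabilities of stochastic systems without discretizing the state set [2,3]. Building on the state-triplet method for deterministic systems [4], Jagtap, Soudjani, and Zamani [1] extended them to temporal specifications. Their method computes a $c$-martingale certificate for each triplet of automaton states, retains two constants of each certificate, and combines the constants in a sum-product expression. The same composition has since been used for controller synthesis [5], switched systems [6], and adversarial environments [7].

The triplet method is known to be conservative [8]. Later approaches avoid it by searching for new certificates on the product of the system and the automaton [8,9]. This leaves open how much of the loss is due to the composition step. Could a better formula extract everything that the computed constants imply?

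In this work, we show that no efficient formula can. The following table gives the complexity of the best guarantee $\vartheta^*$ implied by the constants. The automaton is given explicitly, so none of the cost comes from translating the specification.

| | $N$ in unary | $N$ in binary |
|---|---|---|
| $\vartheta^*=0$ or $\vartheta^*\ge 1-\varepsilon$? | PSPACE-complete (safe formulas) | EXPTIME-complete (safety automata) |
| $\vartheta^*>0$? (one fixed safe formula) | EXPTIME-complete | 2EXPTIME-complete |

The first row rests on the observation that $c$-martingale certificates can enforce a memory on the trace. The second holds already for $c=0$, where a horizon of length $N$ can encode $2^{\Omega(N)}$ steps of computation. Both rows concern rules that see only the constants. They do not restrict methods that inspect the dynamics or the certificate functions.

We are not aware of earlier complexity bounds for this problem. Linear programming for best possible probability bounds goes back to Hailperin [10]. The closest hardness results concern satisfiability of probabilistic CTL, which is EXPTIME-hard with binary step bounds [11] and undecidable in general [12]. That logic offers nested operators and two-sided probability constraints, whereas a certificate only bounds reachability between two fixed regions from above. Section 5 borrows three devices: encoding by extreme points to prevent mixing [12,13], Monniaux's rewinding of a counter along a parabola [13], and Yarotsky's computation of squares by the tent map [14].

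## 2 Preliminaries

### 2.1 Systems and specifications

As in [1], a *system* evolves by $x(i+1)=f(x(i),w(i))$ on a Borel space $X$, with $f$ measurable and $w(i)$ i.i.d. Countable Markov chains are special cases. A measurable labeling $L:X\to\Pi$ into a finite alphabet gives the trace $L(x(0))\cdots L(x(N-1))$.

*Safe LTL$_F$* formulas are built from literals using $\wedge$, $\vee$, always ($\square$), and next ($\bigcirc$). A formula $\bigcirc\psi$ is false at the last position. For $Z\subseteq\Pi$, we write $\neg Z$ for $\bigwedge_{p\in Z}\neg p$. If $O$ is disjoint from $\{a\}\cup Z$, the safe formula
$$\psi(a,Z,O):=\neg a\vee\bigcirc\neg Z\vee\bigcirc\bigcirc\neg O\vee\square\neg O$$
fails exactly at the positions where a factor in $aZO$ begins.

The violating traces are given by a deterministic finite automaton (DFA) $\mathcal A=(Q,q_0,\Pi,\delta,F)$. We call it a *safety automaton* if its accepting states are absorbing. The set of letters leading from $q$ to $q'$ is denoted by $\sigma(q,q')$.

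### 2.2 Barrier certificates

**Definition 1.** A *datum* is a tuple $\nu=(A_\nu,U_\nu,\gamma_\nu,c_\nu)$, where $A_\nu,U_\nu\subseteq\Pi$ are nonempty and disjoint, $\gamma_\nu\in[0,1]$, and $c_\nu\ge0$. A *certificate* for $\nu$ is a measurable function $B_\nu:X\to[0,\infty)$ with
$$B_\nu\le\gamma_\nu\text{ on }L^{-1}(A_\nu),\qquad B_\nu\ge1\text{ on }L^{-1}(U_\nu),\qquad \mathbb E[B_\nu(f(x,w))]\le B_\nu(x)+c_\nu\text{ on }X.$$
A *profile* $\Gamma$ is a list of $k\ge1$ data. A system *realizes* $\Gamma$ if it has a certificate for each datum.

Since $\min\{B_\nu,1\}$ is again a certificate, we assume $B_\nu\le1$. By [1, Theorem 1], every state $x$ labeled in $A_\nu$ satisfies
$$\mathbb P_x\{\text{a letter of }U_\nu\text{ occurs within }\ell\text{ steps}\}\le\gamma_\nu+c_\nu\ell.\tag{1}$$
For $c_\nu=0$ the converse holds as well: if (1) holds for all $\ell$, then the probability of ever reaching $U_\nu$ is a certificate.

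Consider the accepting runs of $\mathcal A$ with at most $N$ transitions and no self-loops. We call $\Gamma$ a *triplet profile* if its data belong to distinct triplets $(q,q',q'')$ of consecutive states of such runs, with $A_\nu=\sigma(q,q')$ and $U_\nu=\sigma(q',q'')$. Theorem 2 of [1] bounds the violation probability by
$$\sum_{\text{runs}}\ \prod_{\text{triplets }\nu\text{ of the run}}(\gamma_\nu+c_\nu T),\tag{2}$$
where $T\le N$ depends on the triplet and the length of the run. Triplets without a certificate contribute the factor $1$. Dynamic programming evaluates (2) in time polynomial in $N$ and the sizes of $\mathcal A$ and $\Gamma$.

### 2.3 Problem formulation

Let $V_N(\mathcal A,\Gamma)$ be the supremum, over all systems realizing $\Gamma$ and all initial states, of the probability that $\mathcal A$ accepts the trace of length $N$. A restriction to initial states labeled $p$ is expressed by using the specification $\neg p\vee\varphi$.

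**Problem 1.** Given $\mathcal A$, $N$, and a triplet profile $\Gamma$ with rational constants, compute $\vartheta^*:=1-V_N(\mathcal A,\Gamma)$.

A *composition rule* is an algorithm that maps $(\mathcal A,\Gamma,N)$ to a lower bound on the satisfaction probability valid for all systems realizing $\Gamma$. Equivalently, its output is at most $\vartheta^*$. One minus (2) is such a rule.

**Example 1.** Take $\varphi=\neg p_0\vee\square\neg p_1\vee\square\neg p_2$, adapted from the running example of [1]. Its two accepting runs read $p_0p_1p_2$ and $p_0p_2p_1$. Suppose all four triplets have certificates with the same $\gamma$ and with $c=0$. Then (2) equals $2\gamma^2$, which is vacuous for $\gamma=3/4$.

The next lemma lets us work with arbitrary profiles in the reductions.

**Lemma 1.** *Let $N\ge3$. Suppose $\Pi$ contains distinct spare letters $d_\nu$, $\nu\in\Gamma$, which occur in no datum and begin no accepted word. One can construct in polynomial time a DFA $\mathcal A'$ and a triplet profile $\Gamma'$, obtained by adding data with $\gamma=c=0$, such that:*

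1. *$V_N(\mathcal A',\Gamma')\le V_N(\mathcal A,\Gamma)$.*
2. *If a system without spare labels attains $V_N(\mathcal A,\Gamma)=1$, then $V_N(\mathcal A',\Gamma')=1$.*

*The construction preserves being a safety automaton and being the DFA of the negation of a safe formula.*

*Proof.* Use a fresh copy of the initial state, and add for each $\nu$ a separate branch accepting $d_\nu A_\nu U_\nu\Pi^*$. On formulas, this adds the conjuncts $\psi(d_\nu,A_\nu,U_\nu)$. Attach $\nu$ to the second triplet of its branch and the new datum $(\{d_\nu\},A_\nu,0,0)$ to the first. By (1), the new words have probability zero, which gives the first claim. In a system without spare labels, $B\equiv1$ certifies the new data, which gives the second. ∎

## 3 Computation of the Optimal Bound

### 3.1 Exact computation

**Theorem 1.** *For every profile, $V_N(\mathcal A,\Gamma)$ is the maximum of the sum of $\rho(u)$ over accepted words $u\in\Pi^N$, subject to the following constraints on variables indexed by words of length $1,\dots,N$:*
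$$\begin{aligned}
&\textstyle\sum_{p\in\Pi}\rho(p)=1,\qquad 0\le b_\nu(u)\le\rho(u),\\
&b_\nu(u)\le\gamma_\nu\rho(u)\ \text{ if $u$ ends in }A_\nu,\qquad b_\nu(u)=\rho(u)\ \text{ if $u$ ends in }U_\nu,\\
&\textstyle\sum_p\rho(up)=\rho(u),\qquad\sum_pb_\nu(up)\le b_\nu(u)+c_\nu\rho(u)\qquad(|u|<N).
\end{aligned}$$
*Hence Problem 1 is solvable in time $|\Pi|^{O(N)}$ times a polynomial in the input size.*

*Proof.* Given a system, let $\rho(u)$ be the probability that the trace begins with $u$. Let $b_\nu(u)$ be the integral of $B_\nu(x(|u|-1))$ over this event. The constraints follow from Definition 1 and the Markov property.

Conversely, given a feasible point, take the words with $\rho(u)>0$ as states and label each by its last letter. Move from $u$ to $up$ with probability $\rho(up)/\rho(u)$, and make words of length $N$ absorbing. The functions $b_\nu/\rho$ are certificates. The objective is an average of the acceptance probabilities from one-letter words, so one of these words attains at least the objective. ∎

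Thus the supremum is attained, also for real constants, by a finite *tree system* of depth $N-1$ in which siblings have distinct labels.

**Remark 1.** Identify the states of a tree system with distinct real numbers, and let $l_u$ be the Lagrange basis polynomials. Then $f(\cdot,w)$ is a polynomial by interpolation, and $\sum_uB_\nu(u)l_u^2$ is a sum-of-squares certificate. Unused labels can be placed on isolated absorbing states. So $V_N$ is unchanged if we admit only the polynomial systems of [1, Assumption 1].

**Example 1 (continued).** Start in $p_0$. Let $\alpha_i$ be the probability that $p_i$ is the first of $p_1,p_2$ to occur, and $v_i$ the probability that, in addition, the other occurs later. By (1) and the strong Markov property,
$$v_i\le\gamma\alpha_i,\qquad\alpha_1+v_2\le\gamma,\qquad\alpha_2+v_1\le\gamma.$$
Hence $v_1+v_2\le2\gamma^2/(1+\gamma)$. For $N\ge3$ this is attained. Move to each of $p_1,p_2$ with probability $\gamma/(1+\gamma)$, then to the other letter with probability $\gamma$, and in all other cases repeat the current letter forever. For $\gamma=3/4$, we get $\vartheta^*=5/14$.

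### 3.2 Approximate computation

Let $\Gamma^{+\eta}$ denote $\Gamma$ with every $c_\nu$ increased by $\eta\ge0$.

**Lemma 2.** $V_N(\mathcal A,\Gamma^{+\eta})\le V_N(\mathcal A,\Gamma)+kN\eta$.

*Proof.* Take an optimal tree system for $\Gamma^{+\eta}$, with transition probabilities $P$ and certificates $B_\nu$. We define $\hat B_\nu\le B_\nu$ from the root downwards, with equality at the root. At an inner node $u$, let $\lambda_\nu\in[0,1]$ be maximal with
$$\lambda_\nu\sum_vP(u,v)B_\nu(v)\le\hat B_\nu(u)+c_\nu.$$
For a child $v$, put $\hat B_\nu(v)=1$ if $L(v)\in U_\nu$, and $\hat B_\nu(v)=\lambda_\nu B_\nu(v)$ otherwise. Multiply $P(u,v)$ by $s(v):=\min\{\lambda_\nu:L(v)\in U_\nu\}$, where $\min\emptyset=1$. Send the removed mass to a new absorbing state labeled $L(u)$, at which $\hat B_\nu$ is $1$ if $L(u)\in U_\nu$ and $0$ otherwise.

The functions $\hat B_\nu$ certify $\Gamma$ in the new system. Indeed, the drift condition at $u$ is trivial if $L(u)\in U_\nu$, and otherwise follows from $s(v)\hat B_\nu(v)\le\lambda_\nu B_\nu(v)$.

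Let $e=\sum_\nu(B_\nu-\hat B_\nu)$ on old states and $e=1$ on new states. Each child satisfies $1-s(v)+e(v)\le\sum_\nu(1-\lambda_\nu)B_\nu(v)$. Maximality of $\lambda_\nu$ gives
$$(1-\lambda_\nu)\sum_vP(u,v)B_\nu(v)\le B_\nu(u)-\hat B_\nu(u)+\eta.$$
So $e$ is nonnegative, starts at $0$, and grows in expectation by at most $k\eta$ per step. The total mass removed from the branches is therefore at most $kN\eta$. ∎

**Theorem 2.** *Given a rational $\varepsilon\in(0,1)$, a number in $[\vartheta^*-\varepsilon,\vartheta^*]$ can be computed in time $(kN|\Pi|/\varepsilon)^{O(k|\Pi|)}$ times a polynomial in the input size. It can also be computed in space polynomial in $N$ and the input size.*

*Proof.* Let $1/h$ be a positive integer, $G=\{0,h,\dots,1\}$, and $\eta=(|\Pi|+1)h$. Let $G_p$ consist of the $b\in G^k$ with $b_\nu\le\gamma_\nu$ whenever $p\in A_\nu$ and $b_\nu=1$ whenever $p\in U_\nu$. For $b\in\bigcup_pG_p$, define
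$$W_0(q,b)=\mathbf 1_F(q),\qquad W_{n+1}(q,b)=\max\sum_p\pi_pW_n(\delta(q,p),b^p).$$
The maximum ranges over probability vectors $\pi\in G^\Pi$ and points $b^p\in G_p$ with $\sum_p\pi_pb^p_\nu\le b_\nu+c_\nu+\eta$ for all $\nu$. Keeping $b$ unchanged is always feasible. Put $\tilde V=\max_{p,\,b\in G_p}W_{N-1}(\delta(q_0,p),b)$.

The maximizers define a chain realizing $\Gamma^{+\eta}$, so $\tilde V\le V_N+kN\eta$ by Lemma 2. Conversely, take an optimal tree system for $\Gamma$ and round its certificates down to $G$. Round each transition vector to a probability vector in $G^\Pi$, changing entries by at most $h$ and not enlarging the support. These choices are feasible, so $\tilde V\ge V_N-N|\Pi|h$.

Choose $h$ with $N(|\Pi|h+k\eta)\le\varepsilon$ and return $1-\tilde V-N|\Pi|h$. Tabulating $W$ gives the time bound. Evaluating it depth-first gives the space bound, since its values have $O(N\log(1/h))$ bits. ∎

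## 4 Hardness of Approximation

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. For triplet profiles, distinguishing $\vartheta^*=0$ from $\vartheta^*\ge1-\varepsilon$ is*

1. *PSPACE-complete for unary $N$, even if $\mathcal A$ comes with a safe LTL$_F$ formula whose negation it accepts;*
2. *EXPTIME-complete for binary $N$, even if $\mathcal A$ is a safety automaton.*

Membership follows from Theorem 2. For hardness, the system plays the prover in an interactive proof. The DFA holds the finite control of the verifier, and the certificates supply its coins and its tape.

### 4.1 Construction

We use public-coin interactive proofs in which members of the language are accepted with probability $1$ for some prover, and non-members with probability at most $1/2$ for every prover. Every language in PSPACE has such a proof with a polynomial-time verifier [16]. Every language in EXPTIME has one with a polynomial-space, exponential-time verifier [17]. The latter also follows by padding from the logarithmic-space, polynomial-time verifiers for P in [18].

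Fix such a language and an input, and store the input in a finite control of polynomial size. We may assume that the verifier has a circular tape of polynomially many bits, say $m$, and that its head advances one cell per step. This is the usual simulation by sweeps with a marked head position. In each step, the verifier reads a bit $r$, tosses a public coin $\xi$, receives a bit $g$ from the prover, and writes a bit $y$. It ignores coins and prover bits that it does not need. During the first $m$ steps, it ignores $r$ and initializes the tape. It always halts within $t$ steps, where $t$ is polynomial or exponential, respectively.

**Alphabet.** The letters are the tuples $(j,r,y,g,\xi,e)\in\mathbb Z_{3m}\times\{0,1\}^5$, together with spare letters. We call $j$ the *phase*. Spare letters have no phase.

**Automaton.** The DFA checks that the letter at time $i$ has phase $i\bmod3m$. From time $1$ on, it performs consecutive *rounds*. In a round, it runs the control of the verifier on the bits $r,\xi,g$ of the letters and checks that $y$ is the bit written. Once the verifier accepts, the DFA checks only the phases of $m$ further letters, and this completes the round. A failed check or a rejection leads to a rejecting sink. Completing
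$$R=(2m+2)\lceil\ln(1/\varepsilon)\rceil$$
rounds leads to an accepting sink. The DFA does not store the tape and has polynomial size. Put $N=1+R(t+m)$.

**Profile.** Let $c=1/(2m)$. For every phase $j$ and all bits $\alpha,\beta$, take the following data with drift constant $c$.

| | $A$ | $U$ | $\gamma$ | lag $\ell$ |
|---|---|---|---|---|
| coin | phase $j$ | phase $j+1$ and $\xi=\alpha$ | $\frac12-c$ | $1$ |
| memory | phase $j$ and $y=\alpha$ | phase $j+m$ and ($r\ne\alpha$ or $e=\beta$) | $0$ | $m$ |

In both cases $\gamma+c\ell=1/2$.

### 4.2 Correctness

**Lemma 3.** *If the input is in the language, a system without spare labels attains $V_N=1$.*

*Proof.* Take histories of letters as states, starting from the all-zero letter. Phases advance correctly, and $\xi,e$ are fresh fair bits. The bit $r$ at time $i\ge m$ is the bit $y$ of time $i-m$. The bits $g$ and $y$ follow the honest prover and the verifier. All unspecified bits are $0$. The DFA accepts with probability $1$.

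Consider a datum with source phase $j$ and lag $\ell$. At a state $x$ of time $i$, let $h=(i-j)\bmod3m$ and set
$$B(x)=\begin{cases}\mathbb P_x\{\text{the letter }\ell-h\text{ steps later is in }U\}-c(\ell-h),&0\le h\le\ell,\\ \min\{1,c(h-\ell)\},&\ell<h<3m.\end{cases}$$
For $h<\ell$, the probability is at least $1/2\ge c\ell$, so $0\le B\le1$ everywhere. On $A$ the probability is exactly $1/2$, so $B=\gamma$. On $U$ we have $B=1$.

The expected increase of $B$ is exactly $c$ for $h<\ell$, and at most $c$ for $\ell\le h<3m-1$. For $h=3m-1$, we have $B\ge c(2m-1)=1-c$, so the increase is again at most $c$. ∎

**Lemma 4.** *If the input is not in the language, then $V_N\le\varepsilon$.*

*Proof.* Take any system realizing the profile and condition on its history up to the start of a round. Let $p$ be the probability that this round is completed. Call time $i$ *active* if its letter is processed as a verifier step of this round and does not lead to the rejecting sink. Define two events:

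- $\mathrm{Lie}_i$: time $i$ is active, letter $i+m$ has the correct phase, and $r_{i+m}\ne y_i$.
- $\mathrm{Off}_i$: time $i$ is active, and letter $i+m$ does not have the correct phase.

Condition further on the history up to an active time $i$, and consider the two memory data of its phase with $\alpha=y_i$. Letter $i+m$ belongs to both target sets on $\mathrm{Lie}_i$, to neither on $\mathrm{Off}_i$, and to exactly one otherwise. By (1), the expected number of target sets containing it is at most $1$. Hence
$$\mathbb P(\mathrm{Lie}_i)\le\mathbb P(\mathrm{Off}_i).$$

A completed round extends $m$ steps past its last active time. Thus $\mathrm{Off}_i$ forces the DFA to enter the rejecting sink during this round, at a time in $(i,i+m]$. So at most $m$ of the events $\mathrm{Off}_i$ occur on any trajectory, and none occurs if the round is completed. Therefore
$$\mathbb P\Big(\bigcup_i\mathrm{Lie}_i\Big)\le m(1-p).\tag{3}$$

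Next, let $W(\kappa)$ be the largest probability with which a prover can make the verifier accept from configuration $\kappa$. Let $M_i$ be the value of $W$ at the current configuration as long as the letters describe a correct computation, and keep it constant after the verifier halts. Set it to $0$ permanently if, before that, a check fails or a wrong bit is read after initialization.

By (1) for the coin data, the next letter has the correct phase and a prescribed coin value with conditional probability at most $1/2$. Moreover, $W(\kappa)=\frac12\sum_\xi\max_gW(\kappa_{\xi,g})$, where $\kappa_{\xi,g}$ is the successor configuration. Hence $M_i$ is a supermartingale, and it starts at a value at most $1/2$. It reaches $1$ whenever the round is completed without a lie. Together with (3), this gives
$$p\le\tfrac12+m(1-p),\qquad\text{that is,}\qquad p\le1-\frac1{2m+2}.$$
All $R$ rounds are therefore completed with probability at most $e^{-R/(2m+2)}\le\varepsilon$. ∎

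*Proof of Theorem 3.* Part 2 follows from Lemmas 1, 3, and 4.

For part 1, $N$ is polynomial, and it remains to obtain a safe formula. Replace the non-spare letters by pairs $(p,q)$ with $q\in Q$, and let the data ignore $q$. Let $\mathrm{Init}$ contain the letters with $q=\delta(q_0,p)$ and $\mathrm{Fin}$ those with $q\in F$. Call two consecutive letters *legal* if they have the form $(p,q),(p',\delta(q,p'))$. A word of length $N$ violates
$$\neg\mathrm{Init}\ \vee\ \square\neg\mathrm{Fin}\ \vee\bigvee_{i=0}^{N-2}\ \bigvee_{(a,a')\text{ not legal}}\bigcirc^i(a\wedge\bigcirc a')$$
exactly when it is a correctly annotated accepted word. The negation has a DFA of polynomial size, which stores the position up to $N$, the last letter, and whether $\mathrm{Fin}$ has occurred. Lemma 3 carries over by annotating the histories, and Lemma 4 by erasing the annotations. Now apply Lemma 1. ∎

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{PSPACE}$, every composition rule with running time polynomial in $N$ and the input size returns a vacuous bound on some safe LTL$_F$ instance with $\vartheta^*\ge1-\varepsilon$. For safety automata and rules polynomial in $\log N$ and the input size, this holds unconditionally.*

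## 5 Hardness for a Fixed Specification

For a fixed automaton, Theorem 2 approximates $\vartheta^*$ in time polynomial in $N$ and $1/\varepsilon$. We now show that the exact value still requires the exponential effort of Theorem 1.

**Theorem 4.** *There are a safe LTL$_F$ formula and a DFA for its negation such that the following hold for triplet profiles with all $c_\nu=0$.*

1. *Deciding $\vartheta^*>0$, given the constants $\gamma_\nu$ and $N$, is EXPTIME-complete for unary $N$ and 2EXPTIME-complete for binary $N$.*
2. *Every algebraic computation tree that decides $\vartheta^*>0$ at horizon $N$ from real inputs $\gamma_\nu$ has depth $\Omega(2^{N/8})$. In particular, every expression for $\vartheta^*$ in $+,-,\times,\div,\min,\max$ has $\Omega(2^{N/8})$ operations, even with shared subexpressions.*

### 5.1 Encoding convex Horn programs by certificates

A *program* consists of finitely many predicates, each ranging over a cube $[0,1]^d$, and finitely many clauses
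$$a:\qquad P_0(x_0)\leftarrow P_1(x_1),\dots,P_r(x_r),\qquad(x_0,\dots,x_r)\in R_a.$$
Here $0\le r\le3$, and $R_a$ is a rational polytope in the product of the cubes. We call $P_0$ the *head*.

Put $P[0]=\emptyset$. Let $P[n+1]$ be the convex hull of all points $x_0$ produced by clauses with head $P$ from points $x_i\in P_i[n]$. These sets are polytopes and increase with $n$. Their union is $P[\infty]$.

**Lemma 5.** *For every program and predicate $P_*$, there are a safe formula, a DFA $\mathcal A$ for its negation, and triplet profiles $\Gamma(x)$, indexed by the cube of $P_*$, with the following properties. All $c_\nu$ vanish. Only the $\gamma_\nu$ depend on $x$, and they are rational affine functions of it. For $N\ge3$,*
$$x\in P_*[n]\text{ and }N\ge2n+3\ \Longrightarrow\ V_N(\mathcal A,\Gamma(x))=1\ \Longrightarrow\ x\in P_*[N].$$

*Proof.* Replace each occurrence of a predicate $P$ in a body by a fresh predicate $P'$ with the clause $P'(x)\leftarrow P(x)$. This at most doubles the stage at which a point appears, and never lowers it. We may thus assume that the predicates of each clause are distinct, provided we prove the first implication for $N\ge n+3$.

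*Construction.* Let $\mathbb R^D$ have one block of $1+d$ coordinates for each predicate of dimension $d$. Write $\langle x\rangle_P$ for the vector with $(1,x)$ in block $P$ and zeros elsewhere. The alphabet consists of:

- a start letter $s$ and one letter for each clause $a$;
- disjoint sets $Z_a$, with one letter for each vertex of $R_a$;
- a set $O=\{o_j^+,o_j^-:1\le j\le D\}$, and spare letters.

The formula is
$$\varphi=\neg s\vee\square\bigwedge_a\psi(a,Z_a,O).$$
It is violated exactly by the words that start with $s$ and contain a factor in some $aZ_aO$.

For $z=(x_0,\dots,x_r)\in Z_a$, and for the start letter, put
$$v_z=\tfrac14\Big((r+1)\langle x_0\rangle_{P_0}-\sum_{i=1}^r\langle x_i\rangle_{P_i}\Big),\qquad v_s=\tfrac14\langle x\rangle_{P_*}.$$
These vectors lie in $[-1,1]^D$. For a clause $a$, let $v_a(j)=0$ outside the block of its head, and leave $v_a(j)$ undefined inside that block. Whenever $v_p(j)$ is defined, take the two data
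$$\Big(\{p\},\ \{o_j^\pm\},\ \frac{1\pm v_p(j)}{2D},\ 0\Big).\tag{4}$$
By Lemma 1, it suffices to prove the implications for this profile, using no spare labels in the first.

*First implication.* A state labeled $z$ will move to an absorbing state labeled $o_j^\pm$ with probability $(1\pm v_z(j))/(2D)$. For each $y\in P[n]$, we construct a finite chain with an initial distribution. Its trace will consist of at most $n$ clause letters, then a vertex $z$ of the last clause, and then a letter of $O$, with $\mathbb E v_z=\frac14\langle y\rangle_P$.

Convex combinations are handled by mixing initial distributions. So let $y=x_0$ be produced by clause $a$ from points $x_i\in P_i[n-1]$. Start in a new state labeled $a$. With probability $1/(r+1)$ each, enter the chain for $x_i$, $i=1,\dots,r$. With the remaining probability, move to a random vertex in $Z_a$ with mean $(x_0,\dots,x_r)$. The body blocks cancel, and $\mathbb Ev_z=\frac14\langle x_0\rangle_{P_0}$.

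Finally, place a state labeled $s$ before the chain for $x$. From any state not labeled in $O$, the probability of reaching $o_j^\pm$ is $(1\pm\mathbb Ev_z(j))/(2D)$. The reachability probabilities therefore certify (4), and $\varphi$ is surely violated within $n+3$ letters.

*Second implication.* Take a tree system in which every branch violates $\varphi$. Call a node *terminal* if it is the first on its branch that has a label in some $Z_a$ and a parent labeled $a$. Every branch has a terminal node, at depth at most $N-2$, and meets $O$ after it.

From a terminal node, the probabilities of reaching the individual letters of $O$ sum to at least $1$, while their upper bounds in (4) sum to exactly $1$. All these bounds are therefore attained.

For a node $u$ at or above the terminal nodes, let $\mu_u$ be the conditional mean of $v_z$, where $z$ labels the terminal node reached. From $u$, the letter $o_j^\pm$ is reached with probability at least $(1\pm\mu_u(j))/(2D)$. Comparing with (4) for both signs yields
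$$\mu_u(j)=v_{L(u)}(j)\quad\text{whenever the right side is defined.}\tag{5}$$

Let $K_n$ be the convex cone generated by $0$ and all $\langle y\rangle_P$ with $y\in P[n]$. We show by backward induction that $\mu_u\in K_{N-2-i}$ if $u$ has depth $i$ and lies strictly above the terminal nodes.

The non-terminal children contribute a vector $\mu'\in K_{N-3-i}$ to $\mu_u$. If there are no terminal children, we are done. Otherwise $u$ is labeled by a clause $a$, and for some $\lambda>0$ and $(x_0,\dots,x_r)\in R_a$,
$$\mu_u=\mu'+\lambda\Big((r+1)\langle x_0\rangle_{P_0}-\sum_{l=1}^r\langle x_l\rangle_{P_l}\Big).$$
By (5), $\mu_u$ vanishes outside block $P_0$. So for $l\ge1$, block $P_l$ of $\mu'$ equals $\lambda(1,x_l)$, and convexity gives $x_l\in P_l[N-3-i]$. Hence $x_0\in P_0[N-2-i]$. The vector $\mu_u$ is the sum of $\lambda(r+1)\langle x_0\rangle_{P_0}$ and the $P_0$-block of $\mu'$, so it lies in $K_{N-2-i}$.

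At the root, (5) gives $\frac14\langle x\rangle_{P_*}\in K_{N-2}$, and thus $x\in P_*[N]$. ∎

### 5.2 Exponentially long computations

Programs take convex hulls at every stage, so a simulation must be protected against mixtures. Let
$$C=\{(u,v)\in[0,1]^2:v\ge u^2\},\qquad\hat u=(u,u^2).$$
Each $\hat u$ with $u\in[0,1]$ is an extreme point of $C$.

**Lemma 6.** *Let $E(x,y)$ be a predicate with $x,y\in[0,1]^d$, and let $\mathcal E_j$ be the $2^j$-fold relational composition of $E[\infty]$. The program can be extended by a predicate $E^*$ such that:*

1. *If a chain of $2^j$ pairs in $E[n]$ joins $x$ to $y$, then $(x,y)\in E^*[n+2j+3]$.*
2. *$E^*[\infty]\subseteq\mathcal E:=\operatorname{conv}\bigcup_{j\ge0}\mathcal E_j$.*

*Proof.* Add fresh predicates $H,J,E^*$ with the clauses
$$\begin{aligned}
H(1,1,x,y)&\leftarrow E(x,y),\\
H(u/2,v/4,x,z)&\leftarrow H(u,v,x,y),\ H(u,v,y,z),\\
J(u,v,x,y)&\leftarrow H(u,v,x,y),\\
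J(u,v,x,y)&\leftarrow J(u/2,v/4,x,y),\\
E^*(x,y)&\leftarrow J(1,1,x,y).
\end{aligned}$$
For the first claim, apply the clauses in this order, the second and the fourth for $j$ stages each.

For the second claim, put $\kappa_j=(2^{-j},4^{-j})$. Let $\mathcal H$ be the set of $(\kappa,x,y)$ such that $\kappa\in C$ and, if $\kappa=\kappa_j$ for some $j\ge0$, then $(x,y)\in\mathcal E_j$. Define $\mathcal J$ in the same way with $\mathcal E$ in place of $\mathcal E_j$. Both sets are convex, since $\mathcal E_j$ and $\mathcal E$ are convex and $\kappa_j$ is extreme in $C$.

The map $(u,v)\mapsto(u/2,v/4)$ is injective, preserves the sign of $v-u^2$, sends $\kappa_j$ to $\kappa_{j+1}$, and omits $\kappa_0$ on $[0,1]^2$. Hence the clauses preserve the inclusions $H[n]\subseteq\mathcal H$ and $J[n]\subseteq\mathcal J$. The last clause gives the claim. ∎

**Squares.** Define the predicate $\mathrm{Tent}((u,v),(u',v'))$ by a clause with empty body and constraints
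$$u\le2u',\qquad u\le2-2u',\qquad v'=u'-u/2+v/4.$$
Add the clause $\mathrm{Sq}(\zeta)\leftarrow\mathrm{Tent}^*((0,0),\zeta)$. If $(u,v)\in C$, the constraints give
$$v'-u'^2\ge(u'-u/2)(1-u'-u/2)\ge0.$$
Since $(0,0)$ is extreme in the square, Lemma 6 yields $\mathrm{Sq}[\infty]\subseteq C$.

For the tent map $\tau(u)=\min\{2u,2-2u\}$, we have $(\widehat{\tau(u)},\hat u)\in\mathrm{Tent}[1]$. Every multiple of $2^{-l}$ in $[0,1]$ reaches the fixed point $0$ within $l+1$ iterations of $\tau$. Therefore
$$\hat u\in\mathrm{Sq}[2j+5]\qquad\text{for }u\in2^{-l}\mathbb Z\cap[0,1]\text{ and }l<2^j.\tag{6}$$

**Machines.** Fix a deterministic machine $\mathcal M$ with two binary stacks that is universal with polynomial overhead. Its halting configurations repeat forever. Following [15], encode a stack $b_1b_2\dots$, top first, by $\sum_i(2b_i+1)4^{-i}$. The code lies in $\{0\}$, $[\frac14,\frac12]$, or $[\frac34,1]$ according to whether the stack is empty or has top $0$ or $1$. Pushing and popping a given symbol are affine maps. Encode the control states by distinct dyadic numbers in $[0,1]$, using $1$ for the accepting state.

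One step of $\mathcal M$ is then a map $\Phi$ on finitely many disjoint boxes in $[0,1]^3$. On each box, it acts on each coordinate by some map $u\mapsto\alpha u+\beta$. We let it be the identity on the whole accepting box $\{1\}\times[0,1]^2$. For a box $\mathcal B$, define the affine lift $\hat\Phi_{\mathcal B}$ coordinatewise by
$$(u,v)\mapsto(\alpha u+\beta,\ \alpha^2v+2\alpha\beta u+\beta^2).$$
Extending the hat notation coordinatewise, we have $\hat\Phi_{\mathcal B}(\hat u)=\widehat{\Phi(u)}$ for $u\in\mathcal B$. Write $\zeta=(\zeta_0,\zeta_1,\zeta_2)$ with $\zeta_i=(u_i,v_i)$, and add the clauses
$$\begin{aligned}
\mathrm{Step}(\zeta,\hat\Phi_{\mathcal B}(\zeta))&\leftarrow\mathrm{Sq}(\zeta_0),\mathrm{Sq}(\zeta_1),\mathrm{Sq}(\zeta_2),&&(u_0,u_1,u_2)\in\mathcal B,\\
\mathrm{Acc}(\zeta)&\leftarrow\mathrm{Step}^*(\zeta,\zeta'),&&u_0'=1,
\end{aligned}$$
with one clause of the first kind for each box.

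**Lemma 7.** *The predicate $\mathrm{Acc}$ has the following properties.*

1. *$\mathrm{Acc}[\infty]\subseteq C^3$.*
2. *If $u$ encodes a configuration and $\hat u\in\mathrm{Acc}[\infty]$, then $\mathcal M$ accepts from that configuration.*
3. *If the $\Phi$-orbit of $u$ enters the accepting box within $2^j$ steps and has coordinates in $2^{-l}\mathbb Z$ with $l<2^j$, then $\hat u\in\mathrm{Acc}[4j+10]$.*

*Proof.* First components of pairs in $\mathrm{Step}[\infty]$ lie in $C^3$. By Lemma 6, the same holds for $\mathrm{Step}^*$, which gives the first claim.

Let $u$ encode a configuration. The point $\hat u$ is extreme in $C^3$, and $u$ lies in exactly one box. Hence $(\hat u,\zeta')\in\mathrm{Step}[\infty]$ forces $\zeta'=\widehat{\Phi(u)}$. By Lemma 6 and extremality again, $(\hat u,\zeta')\in\mathrm{Step}^*[\infty]$ forces $\zeta'$ to be a convex combination of lifted points of the orbit of $u$. If $\hat u\in\mathrm{Acc}[\infty]$, convexity of $\mathrm{Step}^*[\infty]$ provides such a $\zeta'$ with $u'_0=1$. So the orbit contains an accepting configuration.

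For the third claim, (6) places all lifted steps of the orbit in $\mathrm{Step}[2j+6]$. Apply Lemma 6 and then the last clause. ∎

### 5.3 Computational complexity

*Proof of Theorem 4.* Apply Lemma 5 to the fixed program above, with $P_*=\mathrm{Acc}$.

For part 1, membership follows from Theorem 1. Let $u$ encode the initial configuration of $\mathcal M$ on an input of length $n$. The profile $\Gamma(\hat u)$ is computable in polynomial time. If $\mathcal M$ does not accept, Lemmas 5 and 7 give $V_N<1$ for every $N\ge3$. If it accepts within $t$ steps, all coordinates along the orbit have $O(t+n)$ binary digits. Then Lemma 7 applies with $j=\log_2(t+n)+O(1)$, and $V_N=1$ for all $N\ge8j+23$.

Thus exponential $t$ requires only polynomial $N$, and doubly exponential $t$ requires an $N$ with polynomially many bits. Both complexity classes are closed under complement, so hardness follows.

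For part 2, let $N\ge23$ and $j=\lfloor(N-23)/8\rfloor$. Let $\Theta$ be the set of $\theta\in[0,1]$ for which $V_N(\mathcal A,\Gamma(\hat u))=1$ at $u=(1,\theta,0)$. Each such $\hat u$ lies in the polytope $\mathrm{Acc}[N]\subseteq C^3$ and is extreme in $C^3$. It is therefore a vertex of this polytope, so $\Theta$ is finite. By Lemmas 5 and 7, $\Theta$ contains every multiple of $2^{-(2^j-1)}$ in $[0,1]$. Hence it has more than $2^{2^j-1}$ connected components.

Ben-Or's theorem [19] states that an algebraic computation tree deciding a subset of $\mathbb R^d$ with $K$ connected components has depth $\Omega(\log K)-O(d)$. Testing $\theta\in[0,1]$ and computing $\Gamma(\hat u)$ take a constant number of operations. The bound $\Omega(2^j)=\Omega(2^{N/8})$ follows. ∎

## 6 Conclusions

We determined the best guarantee that follows from the constants of triplet barrier certificates, together with its computational cost. It can be positive when the sum-product bound is vacuous, and for a fixed automaton it can be approximated in time polynomial in $N$ and the inverse accuracy. However, it has no subexponential arithmetic expression, even for one fixed safe specification. When the specification varies, no polynomial-time rule approximates it within any constant additive error below one, unless $\mathrm P=\mathrm{PSPACE}$. Our hard instances have large alphabets and many certificates. It remains open how few of each suffice for these lower bounds.
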